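# Confidence-Free Stepsizes for Temporal Difference Learning Require Essentially Tabular Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-probability bound of Wu, Li, Wei and Rinaldo for averaged Temporal Difference (TD) learning uses an initial stepsize that depends on the confidence level. This dependence can be removed for tabular features. We determine how much further the improvement extends under independent sampling. Every finite feature set has a critical discount factor. Up to this value, one stepsize schedule gives a sub-Gaussian leading term at all confidence levels. Above it, the burn-in is superpolynomial in $\log(1/\delta)$ on almost every instance. We prove three results about the critical value: (i) we classify the feature sets for which it equals one, and find only two variants of state aggregation and two planar exceptions; (ii) at a fixed discount factor $\gamma$, features in $\mathbb R^d$ can occupy only order $d/\gamma$ directions, which is sharp up to a factor $\log(2/\gamma)$; (iii) for nearly orthonormal features, we determine the critical effective horizon up to a universal constant.

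## 1 Introduction

An error bound is most useful when a single run of the algorithm supports it at every confidence level. For TD learning with linear function approximation, this cannot be taken for granted. Wu et al. (2024) proved that the Polyak–Ruppert average has error of order $\sqrt{\mathsf{Tr}(\Lambda^\star)\log(1/\delta)/T}$ with probability $1-\delta$, where $\Lambda^\star$ is the asymptotic covariance. Their initial stepsize, however, shrinks with $\delta$. They justified this restriction with a three-state example, and they observed that it is unnecessary for tabular features.

The Berry–Esseen rate in that paper has since been made sharp by Butyrin et al. (2026). The stepsize restriction is less well understood. General results on stochastic approximation show that expansive updates can produce heavy tails (Chen et al., 2023; Khodadadian and Zubeldia, 2025; Agrawal et al., 2026). They do not say which features behave like a table. One could hope that the three-state example is a pathology, and that normalized or well-conditioned features avoid it. We show that the table is the exception. Our contributions are as follows.

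1. *A dichotomy.* Each feature set has a critical discount factor $\gamma_c\in(0,1]$. Stepsizes that do not depend on $\delta$ give a burn-in polynomial in $\log(1/\delta)$ on every instance if and only if $\gamma\le\gamma_c$.

2. *A complete classification.* For $d\ne2$, we have $\gamma_c=1$ exactly for state aggregation with signs, and for state aggregation with a sufficiently small intercept or with centering. For $d=2$ there are two more families: rectangles, and certain triangles for which the origin lies on the Darboux cubic.

3. *A limit on compression.* If $\gamma\le\gamma_c$, the features occupy $O((d/\gamma)\log(2/\gamma))$ rays, and order $d/\gamma$ is attainable. If the features represent the constant function and take more than $d$ distinct values, then $\gamma_c\le1/2$.

4. *Sharp bounds near the tabular case.* For nearly orthonormal features, $1-\gamma_c$ is comparable to an explicit measure of how much the pairwise inner products differ.

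**Scope.** As in Wu et al. (2024), samples are independent, stepsizes decay polynomially, and there is no projection step. We ask what a feature map guarantees over all transition kernels. A particular sparse kernel may behave better.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and $z^\pm=\max(\pm z,0)$. The positive quantities $\tilde C,\tilde c$ may depend on the instance, the features and the stepsize parameters, and may change from line to line. They never depend on time, on $\delta$, or on the moment order $p$.

## 2 Background

**Policy evaluation.** Fix a finite state space $\mathcal S$, a discount factor $\gamma\in(0,1)$, and features $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|\le1$. We assume that the features span $\mathbb R^d$; otherwise we work in their span. An *instance* consists of an irreducible kernel $P$, with stationary distribution $\mu$, and a reward $r:\mathcal S\to[0,1]$. We observe independent pairs with $s_t\sim\mu$ and $s_t'\sim P(\cdot\mid s_t)$. Put
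$$A_t=\phi(s_t)(\phi(s_t)-\gamma\phi(s_t'))^\top,\qquad b_t=r(s_t)\phi(s_t),$$
and let $A,b$ be their means. The target is $\theta^\star=A^{-1}b$. Let $\lambda_0>0$ be the smallest eigenvalue of $\Sigma=\mathbb E\phi(s_t)\phi(s_t)^\top$. It is standard that $A+A^\top\succeq2(1-\gamma)\lambda_0I$ (Tsitsiklis and Van Roy, 1997).

**Averaged TD learning.** Fix $\eta_0\in(0,1/2]$ and $\alpha\in(1/2,1)$. Starting from $\theta_0=0$, let
$$\theta_t=\theta_{t-1}-\eta_t(A_t\theta_{t-1}-b_t),\qquad \eta_t=\eta_0t^{-\alpha}.$$
Write $\Delta_t=\theta_t-\theta^\star$ and $\bar\Delta_T=T^{-1}\sum_{t=1}^T\Delta_t$. With $\varepsilon_t=A_t\theta^\star-b_t$ and $\Gamma=\mathbb E\varepsilon_t\varepsilon_t^\top$, the asymptotic covariance is $\Lambda^\star=A^{-1}\Gamma A^{-\top}$.

**The critical discount factor.** Let $\mathcal F=\{\phi_1,\dots,\phi_n\}$ be the set of *distinct nonzero* feature vectors, and put $\phi_0=0$. Define
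$$V_i(x)=\phi_i^\top x,\qquad K_{ij}=\phi_i^\top\phi_j,\qquad B_{ij}=\phi_i(\phi_i-\gamma\phi_j)^\top .$$
We call the matrices $B_{ij}$, for $1\le i\le n$ and $0\le j\le n$, the *generators*. Each has rank at most one, so
$$e^{-tB_{ij}}=I-\eta B_{ij},\qquad \eta=\int_0^te^{-u\,\mathsf{Tr}(B_{ij})}\,du. \tag{1}$$
As $t$ ranges over $[0,\infty)$, the number $\eta$ takes every nonnegative value with $\eta\,\mathsf{Tr}(B_{ij})<1$.

For $\gamma\in(0,1]$, let $\mathcal G_\gamma$ be the set of all finite products of the matrices (1). We call $\mathcal F$ **$\gamma$-stable** if $\mathcal G_\gamma$ is bounded. When $\gamma<1$, we have $B_{i0}=B_{ii}/(1-\gamma)$ and $\mathsf{Tr}(B_{ij})<2$. Thus $\mathcal G_\gamma$ consists exactly of the products of TD update matrices, over arbitrary transitions and arbitrary stepsizes in $[0,1/2]$.

**Proposition 2.1.** *There is a number $\gamma_c=\gamma_c(\mathcal F)\in(0,1]$ such that $\mathcal F$ is $\gamma$-stable if and only if $\gamma\le\gamma_c$.*

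Rotating the features, or multiplying all of them by the same nonzero number, does not change $\gamma_c$.

## 3 Results

We first show that $\gamma_c$ governs the statistical question, and then study its dependence on the features. All proofs are in the supplementary material.

### 3.1 High-probability bounds with confidence-free stepsizes

**Theorem 3.1.** *Fix the stepsizes as in Section 2, and write $L=\log(4/\delta)$.*

*(a) Suppose $\gamma\le\gamma_c$. For every instance, every $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\bar\Delta_T\|\le\sqrt{\frac{2\,\mathsf{Tr}(\Lambda^\star)L}{T}}+\tilde C\,T^{\alpha/2-1}L^2 .$$

*(b) Suppose $\gamma>\gamma_c$. Consider any instance in which all entries of $P$ are positive and $\Gamma\succ0$. Whenever $L\ge\tilde C$ and $L\le T\le\exp(\tilde cL^{1-\alpha})$,*
$$\mathbb P\left(\|\bar\Delta_T\|\ge\exp(\tilde cL^{1-\alpha})\right)>\delta .$$
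*For every positive kernel, the condition $\Gamma\succ0$ holds for almost every reward.*

When $\Lambda^\star\neq0$, the leading term in (a) dominates after $\tilde CL^{3/(1-\alpha)}$ samples. In (b), the error quantile is still very large after any number of samples $T\ge L$ that is polynomial in $L$.

**Comparison with Wu et al. (2024).** Part (a) has the leading term of their Theorem 3.2 without any restriction linking $\eta_0$ to $\delta$. Its remainder contains $L^2$ where theirs contains $\log(T/\delta)$. Part (b) uses the mechanism of their counterexample, which is to force an unfavorable sequence of transitions. That mechanism also appears in Chen et al. (2023). Here the sequence may need to switch among several transitions, each harmless when repeated alone.

### 3.2 Features that are stable at every discount factor

Write $D_{ij}=K_{ii}-K_{ij}$. The following classification is our main result.

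**Theorem 3.2.** *We have $\gamma_c=1$ if and only if at least one of the following holds.*

*(a) **Signed aggregation.** Any two members of $\mathcal F$ are orthogonal or are negatives of each other.*

*(b) **Aggregation with an intercept or centering.** There is a number $c$ such that $K_{ij}=c$ for all $i\ne j$, the numbers $D_i=K_{ii}-c$ are positive, and*
$$\sum_{j\ne i}\frac{c}{D_j}\le1+\frac{c}{D_i}\qquad\text{for every }i. \tag{2}$$

*(c) **Rectangles.** We have $d=2$, and $\mathcal F$ is the vertex set of a rectangle centered at the origin.*

*(d) **Darboux triangles.** We have $d=2$, the set $\mathcal F$ is the vertex set of a closed triangle containing the origin, all $D_{ij}$ with $i\ne j$ are positive, and*
$$D_{12}D_{23}D_{31}=D_{21}D_{32}D_{13}. \tag{3}$$

**On the four families.** For $c\ge0$, the features in (b) are isometric to $(\sqrt{D_i}\,e_i,\sqrt c)$: a one-hot code with a constant coordinate. Condition (2) limits the size of that coordinate. For $c<0$, condition (2) is automatic, and the family includes centered one-hot codes.

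In (d), drop perpendiculars from the origin to the three sides. By Ceva's theorem, (3) says that the lines joining the vertices to the opposite feet are concurrent. The classical Darboux cubic is the locus of points with this property. For instance, every triangle with its incenter at the origin qualifies.

**Comparison with Hutter et al. (2019).** The closest earlier result that we know characterizes the features for which projected Bellman equations avoid non-uniqueness, and it also identifies state aggregation as a safe choice. Ghosh and Bellemare (2020) study representations that stabilize the expected off-policy update. Both works concern mean equations. In our setting the mean dynamics are always stable, and the obstruction comes from the order of the samples. In particular, if the states have linearly independent feature vectors, there is no approximation error and the fixed point is unique. Theorem 3.2 shows that almost all such feature sets with $n\ge3$ still have $\gamma_c<1$.

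### 3.3 Compression at a fixed discount factor

At a fixed $\gamma<1$, many features can share a direction. For example, every finite subset of $[\gamma,1]\subset\mathbb R$ is $\gamma$-stable. We therefore count the number $n_{\rm ray}$ of distinct rays $\{t\phi_i:t>0\}$.

**Theorem 3.3.** *Suppose $\gamma\le\gamma_c$.*

*(a) We have $n_{\rm ray}\le(6d/\gamma)\log_2(2/\gamma)$. For even $d$ and $\gamma\le1/2$, some $\gamma$-stable set has $n_{\rm ray}=d\lfloor1/\gamma\rfloor$.*

*(b) If $\gamma>1/\sqrt2$, then $n_{\rm ray}\le2d$. This bound is attained.*

*(c) Suppose that the constant function is representable, so that $V_i(x)=1$ for all $i$ and some $x$. Then $n\le(2/\gamma-1)d$. If also $\gamma>1/2$, then $n=d$. The threshold $1/2$ is sharp.*

*(d) If $\mathcal F$ contains $d+2$ vectors of which any $d$ are linearly independent, then $\gamma<2/d$.*

**On the counting argument.** Stability bounds the coefficients needed to express a feature in a basis of other features. This step is in the spirit of the classical off-policy counterexamples (Baird, 1995; Tsitsiklis and Van Roy, 1997). Lemma A.5 turns the coefficient bound into a count. Dadush et al. (2025) study the related problem with bounded individual coefficients, while we need a bound in terms of their $\ell_1$ norm. Our proof compares the volumes and boundaries of cones, an idea used for polyhedral diameters by Bonifas et al. (2014).

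### 3.4 Nearly orthonormal features

The classification has a quantitative version near the tabular case.

**Theorem 3.4.** *Suppose that $n\ge3$, that the features have unit norm, and that $\sum_{j\ne i}|K_{ij}|\le1/10$ for every $i$. Put*
$$\omega=\max_{i\ne j}\sum_{k\ne i,j}|K_{ik}-K_{jk}|.$$
*Then*
$$\frac{\omega}{7}\le1-\gamma_c\le\frac{10\,\omega}{9}.$$

Achiam et al. (2019) used diagonal dominance of a Gram matrix as a sufficient condition for contraction of value updates. Theorem 3.4 gives bounds in both directions. It also shows that the relevant quantity is the variation among the inner products, rather than their size.

## 4 Examples

**The examples of Wu et al. (2024).** For $d=1$, stability means that every scalar $B_{ij}$ is nonnegative. Their counterexample has features $\{-1/2,-1,1\}$, so $\gamma_c=1/2$. The features in their simulations form a state aggregation, so $\gamma_c=1$.

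**A table with a bias coordinate.** Up to a common scaling, let $\phi_i=(e_i,h)$ for $1\le i\le n$, with $n\ge3$. By Theorem 3.2, $\gamma_c=1$ if and only if $(n-2)h^2\le1$. The usual choice $h=1$ fails as soon as there are four states.

**Common bases.** Tile codings, piecewise linear interpolation, and polynomial or Fourier bases with a constant term all represent the constant function. Whenever they produce more distinct feature vectors than the dimension of their span, Theorem 3.3(c) gives $\gamma_c\le1/2$.

**Random features.** Draw $n$ independent uniform unit vectors in $\mathbb R^k$, where $n\to\infty$ and $n^2/k\to0$. Conditionally on $\phi_i$, or on $(\phi_i,\phi_j)$, each sum in Theorem 3.4 has independent sub-Gaussian terms with scale of order $k^{-1/2}$. Their means have the same order, since $\|\phi_i-\phi_j\|\ge1$ with high probability. Concentration and a union bound give $1-\gamma_c\asymp n/\sqrt k$ with probability tending to one. In this regime, stability sets in at width $k\asymp n^2/(1-\gamma)^2$.

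## 5 Discussion

For unprojected averaged TD with polynomial stepsizes, a guarantee over all kernels at all confidence levels leaves little room for function approximation. Stability at every discount factor forces the four families of Theorem 3.2. Stability at one fixed discount factor already limits the number of feature directions to a constant multiple of $d$.

We do not have a general formula for $\gamma_c$, and we do not know whether the logarithm in Theorem 3.3(a) is necessary. The constants in Theorem 3.1(b) depend on the instance, so the failure may appear only at very small $\delta$. A classification for a prescribed sparse transition graph remains open.

# Supplementary Materials

## A Preliminaries

Throughout this section $\gamma\in(0,1]$, and $\mathcal C_\gamma$ is the convex cone spanned by the generators. It contains $\phi_i(\phi_i-v\phi_j)^\top$ for every $v\in[0,\gamma]$, so it increases with $\gamma$.

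### A.1 Stability and invariant norms

The first lemma is a special case of classical facts about matrix semigroups (Rota and Strang, 1960; Berger and Wang, 1992).

**Lemma A.1.** *The following are equivalent:*

*(i) $\mathcal F$ is $\gamma$-stable.*

*(ii) There is a norm $N$ with $N(e^{-tB}x)\le N(x)$ for all $B\in\mathcal C_\gamma$, $t\ge0$ and $x$.*

*(iii) Every member of $\mathcal G_\gamma$ has spectral radius at most one.*

*Proof.* Given (i), take $N(x)=\sup_{G\in\mathcal G_\gamma}\|Gx\|$. This proves (ii) for the generators, and the Lie product formula extends it to the cone. Clearly (ii) implies (iii).

Given (iii), we have $|\mathsf{Tr}(G)|\le d$ on $\mathcal G_\gamma$. Apply this to $G$ and $Ge^{-B_{ij}}$. By (1), $\mathsf{Tr}(GB_{ij})$ is bounded on $\mathcal G_\gamma$. The span of the generators contains every $\phi_i\phi_j^\top$, and hence every matrix. This proves (i). ∎

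We call $N$ an *invariant norm*. Restricting it shows that any subset of a stable set is stable in its own span.

**Lemma A.2.** *Each of the following conditions implies $\gamma$-stability.*

*(a) There are a continuous function $W$, positive away from the origin, and finitely many closed polyhedral cones covering $\mathbb R^d$, with the following property. On each cone, $W$ equals a linear function $\ell$, and all points of that cone satisfy*
$$\ell(\phi_i)>0\ \Rightarrow\ V_i\ge\gamma\max_jV_j^+,\qquad \ell(\phi_i)<0\ \Rightarrow\ V_i\le-\gamma\max_jV_j^- .$$

*(b) There are a symmetric convex body $Z$ and a number $h>0$ such that $\gamma|V_j|\le h$ on $Z$ for all $j$, and orthogonal projection onto $\{V_i=y\}$ maps $Z$ into itself for all $i$ and $|y|\le h$.*

*Proof.* (a) The curve $x(t)=e^{-tB_{ij}}x$ moves monotonically along a line. It splits into finitely many pieces, each inside one cone. On such a piece,
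$$\frac{d}{dt}W=-\ell(\phi_i)(V_i-\gamma V_j)\le0,$$
where $V_0=0$. Since $W$ is comparable to the Euclidean norm, all products are bounded.

(b) Let $x\in Z$ and $\eta\in[0,1]$. The point $(I-\eta B_{ij})x$ lies between $x$ and its projection onto $\{V_i=\gamma V_j(x)\}$, so it belongs to $Z$. By (1), every member of $\mathcal G_\gamma$ is a product of such matrices. ∎

*Proof of Proposition 2.1.* The set of stable discount factors is closed in $(0,1]$ by Lemma A.1(iii). It is downward closed by Lemma A.1(ii). It remains to show that it is nonempty.

Let $Z_0$ be the set of points reachable from $0$ by finitely many orthogonal projections onto the hyperplanes $\{V_i=\pm1\}$. Aharoni et al. (1984) proved that every sequence of successive projections onto finitely many affine hyperplanes is bounded. If $Z_0$ were unbounded, we could concatenate finite sequences into an unbounded one, because projections are 1-Lipschitz. Hence the closed convex hull of $Z_0$ is a symmetric convex body. It satisfies Lemma A.2(b) with $h=1$ for small $\gamma$. ∎

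The next lemma determines an invariant norm at certain points. Applying it in two ways at the same point is the source of rigidity.

**Lemma A.3.** *Let $N$ be an invariant norm. For a nonzero linear functional $\ell$, put $a(\ell)=\min\{N(x):\ell(x)=1\}>0$, so that $N\ge a(\ell)|\ell|$.*

*(a) If $B\in\mathcal C_\gamma$ has range $\ker\ell$ and $Bx=0$, then $N(x)=a(\ell)|\ell(x)|$.*

*(b) Suppose the features are linearly independent. Write $x=\sum_iw_i(x)\phi_i$ and $a_i=a(w_i)$. If $V_i(x)=1$ and $V_j(x)\in[0,\gamma]$ for all $j\ne i$, then $N(x)=a_iw_i(x)$.*

*Proof.* (a) For every $y$, as $t\to\infty$,
$$\frac1t\int_0^te^{-uB}(x+By)\,du=x+\frac{y-e^{-tB}y}{t}\longrightarrow x.$$
Hence $N(x)\le N(x+By)$. Thus $x$ minimizes $N$ on $x+\ker\ell$, which is the claim.

(b) The matrix $\sum_{j\ne i}\phi_j(\phi_j-V_j(x)\phi_i)^\top$ lies in $\mathcal C_\gamma$, annihilates $x$, and has range $\ker w_i$. By (a), $N(x)=a_i|w_i(x)|$. So $w_i$ does not vanish on the connected set of such points. At the point with $V=e_i$, it equals $(K^{-1})_{ii}>0$. ∎

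### A.2 Linear dependencies

A *dependency* is a vector $v$ with $\sum_iv_i\phi_i=0$. A *circuit* is a nonzero dependency with minimal support, considered up to scaling. Every dependency is a sum of circuits whose nonzero entries agree with it in sign (Rockafellar, 1969).

**Lemma A.4.** *Let $\mathcal F$ be $\gamma$-stable.*

*(a) If $\phi_j=\sum_{i\in J}z_i\phi_i$ and the vectors indexed by $J$ are linearly independent, then $\sum_iz_i^+\le1/\gamma$.*

*(b) A circuit with $p\ge1$ positive and $q\ge1$ negative entries satisfies $pq\le\gamma^{-2}$.*

*(c) If $\gamma>1/\sqrt2$ and the features lie on distinct rays, then every circuit has one sign, distinct circuits have disjoint supports, and $n\le2d$.*

*Proof.* (a) Let $U$ have columns $\phi_i$ for $i\in J$, and put $g_i=\gamma\mathbf 1\{z_i>0\}$. Then
$$B=\sum_{i\in J}\phi_i(\phi_i-g_i\phi_j)^\top=U(I-gz^\top)U^\top\in\mathcal C_\gamma .$$
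Its determinant on the range of $U$ is $\det(U^\top U)(1-\gamma\sum_iz_i^+)$. If this were negative, $B$ would have a negative eigenvalue, contradicting Lemma A.1(ii).

(b) Let $m_+$ and $m_-$ be the smallest absolute values among the positive and negative entries. Solve the dependency for each of the two corresponding features. Part (a) gives $pm_+/m_-\le1/\gamma$ and $qm_-/m_+\le1/\gamma$. Multiply these inequalities.

(c) The case $p=q=1$ would put two features on one ray, and $pq\ge2$ is excluded by (b). So all circuits have one sign. By the sign decomposition above, the positive part of a dependency is then a dependency.

Suppose that two distinct nonnegative circuits $v,v'$ share an index, and scale them to agree there. Then $(v-v')^+$ is a nonzero dependency with support strictly inside that of $v$, which is impossible. Finally, the circuits span the dependency space and each has at least two nonzero entries. Therefore $n-d\le n/2$. ∎

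**Lemma A.5.** *Let $u_1,\dots,u_m$ be nonzero, pairwise non-parallel vectors spanning $\mathbb R^k$. Suppose that each has coefficient vector of $\ell_1$ norm at most $\kappa$ in every basis chosen from among them. Then $m\le\kappa k$.*

*Proof.* Let $\Omega=\{x:|u_i^\top x|\le1\text{ for all }i\}$, and normalize its volume to one. The hyperplanes $u_i^\perp$ cut the space into open cones. For a cone $C$ with sign pattern $\sigma$, choose a vertex $x_C$ of
$$\{x:\sigma_iu_i^\top x\ge1\text{ for all }i\}.$$
At this vertex, $|u_i^\top x_C|=1$ on a basis. Hence $1\le\sigma_iu_i^\top x_C\le\kappa$ for all $i$.

For $0<t<1$, translate each set $C\cap\Omega$ by $tx_C$. Each translate stays in its own cone, so the translates are disjoint and have total volume one. They lie in $(1+t\kappa)\Omega$. They also avoid all the slabs $S_i=\{x\in\Omega:|u_i^\top x|<t\}$.

By Brunn's theorem, the density of $u_i^\top X$, for $X$ uniform on $\Omega$, is even and nonincreasing on $[0,1]$. Thus $S_i$ has volume at least $t$. Two different slabs overlap in volume $O(t^2)$. Consequently,
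$$(1+t\kappa)^k\ge1+mt-O(t^2).$$
Let $t\downarrow0$. ∎

## B Proof of main results

### B.1 Proof of Theorem 3.1

We use three known facts.

- For random vectors with $\mathbb E[Y\mid X]=0$ and $p\ge2$, we have $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$ (Huang et al., 2022).
- For independent centered vectors with $\|X_t\|\le M$ and $\sum_t\mathbb E\|X_t\|^2=\sigma^2$, we have $\|\sum_tX_t\|\le\sqrt{2\sigma^2L}+2ML/3$ with probability at least $1-2e^{-L}$ (Pinelis, 1994).
- The matrices $Q_m=\eta_m\sum_{j=m}^T\prod_{k=m+1}^j(I-\eta_kA)$ converge to $A^{-1}$ as $m\to\infty$, uniformly in $T\ge2m$ (Polyak and Juditsky, 1992; see also the decomposition of $Q_t-A^{-1}$ in Wu et al., 2024).

**A moment recursion.** Put $\zeta_t=\varepsilon_t+(A_t-A)\Delta_{t-1}$. This is a martingale difference, and
$$\Delta_t=(I-\eta_tA)\Delta_{t-1}-\eta_t\zeta_t. \tag{4}$$
Let $\beta=(1-\gamma)\lambda_0$ and $u_t=\|\Delta_t\|_p^2$. The first fact gives
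$$u_t\le(1-2\beta\eta_t+\tilde Cp\eta_t^2)u_{t-1}+\tilde Cp\eta_t^2.$$
Choose $t_p=\lceil\tilde Cp^{1/\alpha}\rceil$ large enough that, for $t>t_p$, the first factor is at most $1-\beta\eta_t$ and $(1-\beta\eta_t)\eta_{t-1}\le(1-\beta\eta_t/2)\eta_t$. Induction yields
$$u_t\le\eta_t\max\Big\{\tilde Cp,\ \max_{1\le k\le t_p}u_k/\eta_k\Big\}\qquad(t\ge1). \tag{5}$$
In particular, $\mathbb E\|\Delta_t\|^2\le\tilde C\eta_t$ for all feature sets.

**Part (a).** Each $I-\eta_tA_t$ belongs to $\mathcal G_\gamma$. An invariant norm therefore satisfies $N(\Delta_t)\le N(\Delta_{t-1})+\tilde C\eta_t$, so $\|\Delta_t\|\le\tilde Ct^{1-\alpha}$ on every sample sequence. Since $(2-\alpha)/\alpha\le3$, equation (5) gives
$$\|\Delta_t\|_p\le\tilde Cp^{3/2}t^{-\alpha/2}.$$
Summing (4), with one auxiliary sample at time $T+1$, gives
$$TA\bar\Delta_T=-\sum_{t=2}^{T+1}\varepsilon_t+\sum_{t=1}^T\frac{\Delta_t-\Delta_{t+1}}{\eta_{t+1}}-\sum_{t=1}^T(A_{t+1}-A)\Delta_t .$$
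By summation by parts, the second sum has $L^p$ norm at most $\tilde Cp^{3/2}T^{\alpha/2}$. By the first fact, the third has $L^p$ norm at most $\tilde Cp^2T^{(1-\alpha)/2}\le\tilde Cp^2T^{\alpha/2}$.

Take $p=2L$. By Markov's inequality, these two sums contribute at most $\tilde CL^2T^{\alpha/2}$ with probability at least $1-\delta/2$. Applying the second fact to the vectors $A^{-1}\varepsilon_t$ completes the proof.

**Part (b).** The map $\phi$ is not constant, since a constant feature is stable.

*Step 1: an expanding sequence.* By Lemma A.1, some product $G=e^{-\tau_kB_k}\cdots e^{-\tau_1B_1}$ has spectral radius above one, where each $B_j$ is a possible value of $A_t$.

Choose $1<\lambda_1<\lambda_2$ such that no eigenvalue of $G$ has modulus in $[\lambda_1,\lambda_2]$ and at least one has larger modulus. In the corresponding invariant decomposition $x=x_u+x_s$, choose norms with $|Gx_u|\ge\lambda_2|x_u|$ and $|Gx_s|\le\lambda_1|x_s|$. Every matrix sufficiently close to $G$ preserves the cone $|x_s|\le|x_u|$, and multiplies $|x_u|$ by at least $\lambda_1$ there.

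Fix a large time $t_0$. After $t_0$, repeat the transition giving $B_1$ until the stepsizes sum to at least $\tau_1$. Do the same for $B_2,\dots,B_k$, and then start another round. Each round has product $G+O(\eta_{t_0})$ and uses bounded total stepsize. At least $\tilde cm^{1-\alpha}$ rounds finish by any large time $m$, and the product over an unfinished round has bounded inverse. Thus the product $\Pi_m$ over times $t_0+1,\dots,m$ satisfies $\|\Pi_m\|\ge\exp(\tilde cm^{1-\alpha})$.

By (5), $\mathbb E\zeta_t\zeta_t^\top\to\Gamma\succ0$. For large $t_0$, equation (4) then shows that $\Delta_{t_0}$ has positive definite covariance. Its possible values therefore affinely span $\mathbb R^d$. Two histories followed by our continuation end at points whose difference is $\Pi_m$ times their difference at time $t_0$. Hence, for every large $m$, some history satisfies
$$\|\Delta_m\|\ge\exp(\tilde cm^{1-\alpha}). \tag{6}$$

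*Step 2: the effect on the average.* For every $x$, some transition has $\|(A_t-A)x\|\ge\tilde c\|x\|$. Otherwise, $A_tx$ would be the same for all transitions, for some $x\ne0$. Varying the next state shows that $\phi(s)^\top x$ is a constant $v$, which is nonzero. Self-transitions then show that $(1-\gamma)v\phi(s)$ is constant, a contradiction.

Let $Y_m$ be the conditional mean of $T\bar\Delta_T$ given the first $m$ samples. By (4), $Y_m-Y_{m-1}=-Q_m\zeta_m$. Use (6) at time $m-1$, choose the next transition as above, and apply the third fact. For large $m$ and $T\ge2m$, one of $Y_{m-1},Y_m$ has norm at least $2y$ on this history, where $y=\exp(\tilde cm^{1-\alpha})$.

Put $q=\min_{s,s'}\mu(s)P(s'\mid s)>0$. We have found an event of probability at least $q^m$, conditionally on which $\|T\bar\Delta_T\|$ has mean at least $2y$. Therefore
$$\mathbb E\big[\|T\bar\Delta_T\|\,\mathbf 1\{\|T\bar\Delta_T\|\ge y\}\big]\ge yq^m.$$
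Also $\mathbb E\|T\bar\Delta_T\|^2\le\tilde CT^2$. For large $m$ and $2m\le T\le\sqrt y$, the Cauchy–Schwarz inequality gives
$$\mathbb P(\|\bar\Delta_T\|\ge\sqrt y)\ge\frac{y^2q^{2m}}{\tilde CT^2}\ge q^{2m}.$$
Take $m=\lfloor c'L\rfloor$ with $c'=\min\{1/2,\,1/(4\log(1/q))\}$. Then $q^{2m}\ge e^{-L/2}>\delta$ for large $L$, proving the bound.

*Step 3: almost every reward.* The linear map $r\mapsto\theta^\star$ is onto. So $\phi(s)^\top\theta^\star$ is nonconstant for almost every $r$. Since $P$ is positive, the TD error then has positive conditional variance at every state. It follows that $\Gamma\succeq\tilde c\Sigma\succ0$. ∎

### B.2 Proof of Theorem 3.2

By Proposition 2.1, we must classify the 1-stable sets. We take $\gamma=1$ throughout.

#### B.2.1 Necessity

**Step 1: dependencies.** For $i\ne j$, the generator $B_{ij}$ is nonzero and has trace $D_{ij}$. By (1), stability forces $D_{ij}>0$. Two features on the same ray would violate this in one order. Lemma A.4(c) now shows that circuits have one sign and disjoint supports, and that $n\le2d$.

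**Step 2: independent triples have equal inner products.** Work in the span of three independent features. Let $H$ be the inverse of their Gram matrix $K$, so that $w=HV$, and put $u=H\mathbf 1$. Let $\{i,j,k\}=\{1,2,3\}$.

Apply Lemma A.3(b) at $V=\mathbf 1$ and at $V=\mathbf 1-e_k$, each time with both indices $i$ and $j$. This gives
$$a_iu_i=a_ju_j>0,\qquad a_i(u_i-H_{ik})=a_j(u_j-H_{jk}).$$
Hence $H_{ik}/(u_iu_k)=H_{jk}/(u_ju_k)$. By symmetry of $H$, these ratios have one common value $\kappa$.

The matrix $H-\kappa uu^\top$ is therefore diagonal. Its row sums show that it equals $\tau\,\mathrm{diag}(u)$, where $\tau=1-\kappa\mathbf 1^\top u$. We have $\tau\ne0$ because $H$ has rank three. Multiplying by $K$ gives
$$I-\kappa\mathbf 1u^\top=\tau K\,\mathrm{diag}(u).$$
Thus every off-diagonal entry of $K$ equals $-\kappa/\tau$.

**Step 3: equal inner products imply family (b).** Suppose $n\ge2$ and $K_{ij}=c$ for all $i\ne j$. Step 1 gives $D_i>0$. Put $p_i=c/D_i$. If $c\le0$, then (2) holds because $1+p_i=K_{ii}/D_i>0$.

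If $c>0$, the features are independent. In the coordinates $y_i=D_iw_i$,
$$V_i=y_i+\sum_kp_ky_k. \tag{7}$$
At $V=\mathbf 1$ all the $y_i$ agree, so Lemma A.3(b) shows that $a_i/D_i$ does not depend on $i$. At $V=\mathbf 1-e_i$, the coordinates $y_j$ with $j\ne i$ share a value $y$. The same lemma gives $y>0$ and $|y_i|\le y$. The equation $V_i=0$ reads $(1+p_i)y_i=-y\sum_{j\ne i}p_j$, which proves (2).

**Step 4: planar subsets.** Consider features spanning a plane, and let $R$ be a right-angle rotation of that plane. Put $\ell_i(x)=(R\phi_i)^\top x$, and now write $a_i=a(\ell_i)$. The generator $B_{ij}$ has range $\ker\ell_i$ and annihilates $x_{ij}=R(\phi_i-\phi_j)$. Also $\ell_i(x_{ij})=D_{ij}$ and $x_{ji}=-x_{ij}$. Lemma A.3(a) gives
$$a_iD_{ij}=a_jD_{ji}\qquad(i\ne j). \tag{8}$$
For three features this implies (3).

Suppose next that $\phi_1,\phi_3$ are independent and $\phi_2=-\sigma\phi_1$ with $\sigma>0$. Define
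$$X_\pm=a_1K_{11}\pm a_3K_{13},\qquad Y_\pm=a_3K_{33}\pm a_1K_{13}.$$
Neither $(X_+,Y_+)$ nor $(X_-,Y_-)$ is zero, since the Gram matrix of $\phi_1,\phi_3$ is invertible. Equation (8) for the pair $(1,2)$ gives $a_1=\sigma a_2$. For the pairs $(1,3)$ and $(2,3)$ it then gives
$$X_+=Y_+,\qquad \sigma X_-=Y_-. \tag{9}$$
In particular, $K_{13}=0$ forces $\sigma=1$.

If there is also a feature $\phi_4=-\sigma'\phi_3$ with $\sigma'>0$, then $a_3=\sigma'a_4$. The pairs $(1,4)$ and $(2,4)$ give $X_-=\sigma'Y_-$ and $\sigma X_+=\sigma'Y_+$. Together with (9), these imply $\sigma\sigma'=1$ and $\sigma=\sigma'$, so $\sigma=\sigma'=1$. Adding and subtracting the equations in (9) now yields
$$a_1K_{11}=a_3K_{33},\qquad (a_1-a_3)K_{13}=0.$$
Hence $K_{13}=0$ or $K_{11}=K_{33}$. These four features belong to family (a) or (c).

**Step 5: conclusion.** If $n=1$, family (a) applies. If $n=2$, Step 3 gives (b). This covers $d=1$.

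Let $d=2$ and $n\ge3$. If $n=3$, the unique circuit has one sign, so the triangle contains the origin. Steps 1 and 4 give (d). If $n=4$, there are two disjoint circuits of size two, and Step 4 gives (a) or (c).

Let $d\ge3$, and suppose first that no two features are parallel. For a dependent triple, choose a fourth feature outside its plane. Apply Step 2 to this feature together with each pair from the triple. It follows that dependent triples also have equal inner products. Thus all off-diagonal entries of $K$ agree, and Step 3 gives (b).

Finally, suppose $d\ge3$ and $\phi_2=-\sigma\phi_1$. Take $\phi_j,\phi_k$ parallel neither to each other nor to $\phi_1$. Since circuits are disjoint, the triples $\{1,j,k\}$ and $\{2,j,k\}$ are independent. Step 2 gives $K_{jk}=K_{1j}=-\sigma K_{1j}$, so these inner products vanish. Every $\phi_j$ not parallel to $\phi_1$ has such a partner $\phi_k$, because $d\ge3$. Thus all non-parallel features are orthogonal. By (9), parallel features are negatives of each other. This is family (a).

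#### B.2.2 Sufficiency

We verify Lemma A.2(a). Each function $W$ below is even, so it suffices to check one cone from each opposite pair.

**Family (a).** Take $W=\max_i|V_i|$. On the cone where $W=V_i$, the functional $V_i$ is nonzero only on the features $\pm\phi_i$. Their values are $\pm W$, as required.

**Family (b), independent features.** Use (7), which holds for either sign of $c$, and take $W=\max_i|y_i|$. On the cone where $W=y_i$, this functional is positive on $\phi_i$ and vanishes on the other features. Moreover, $V_i\ge V_j$ for all $j$, and
$$V_i\ge\Big(1+p_i-\sum_{j\ne i}|p_j|\Big)W\ge0.$$
For $c\ge0$, the last inequality is (2). For $c<0$, it follows from $1+\sum_jp_j\ge0$, which is obtained by testing $K\succeq0$ on the vector $(1/D_j)_j$.

**Family (b), dependent features.** Every vector in $\ker K$ is proportional to $(1/D_j)_j$. Hence $\sum_jV_j/D_j=0$, and $W=\max_iV_i-\min_jV_j$ is positive away from zero. On the cone where the maximum and minimum are attained at distinct indices $i$ and $j$, we have $V_i\ge0\ge V_j$. The functional $V_i-V_j$ equals $D_i$ on $\phi_i$, equals $-D_j$ on $\phi_j$, and vanishes on the other features.

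**Family (c).** Write $\mathcal F=\{\pm\phi_1,\pm\phi_2\}$ with $K_{11}=K_{22}$. For $x=w_1\phi_1+w_2\phi_2$, take $W=\max(|w_1|,|w_2|)$. On the cone $w_1\ge|w_2|$,
$$V_1\pm V_2=(K_{11}\pm K_{12})(w_1\pm w_2)\ge0.$$
Thus $V_1\ge|V_2|$, as required. The other cone is symmetric.

**Family (d).** By (3), there are positive numbers $a_i$ satisfying (8). Define $W=a_k|\ell_k|$ wherever $V_k$ is the median of the three values. By (8), the definitions agree when two values tie, so $W$ is continuous.

Consider the cone $V_i\ge V_k\ge V_j$. The triangle contains the origin, so $V_i\ge0\ge V_j$ there. For the same reason, we may choose $\nu=\pm R\phi_k$ with $\nu^\top\phi_i\ge0\ge\nu^\top\phi_j$, where the two numbers are not both zero. For $x=s\phi_k+t\nu$ in the cone,
$$0\le V_i-V_k=-sD_{ki}+t\,\nu^\top\phi_i,\qquad 0\le V_k-V_j=sD_{kj}-t\,\nu^\top\phi_j.$$
Eliminating $s$ gives $t\ge0$, and $t=0$ forces $s=0$. Thus $W(x)=a_k\nu^\top x$ on this cone, and it is positive away from zero. The signs of this functional on the three features are those required by Lemma A.2(a). ∎

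### B.3 Proof of Theorem 3.3

**Part (a), upper bound.** Keep one feature on each ray. Some open half-space through the origin contains at least half of them. Retain those features, which are pairwise non-parallel, and work in their span.

Let $x$ be a vertex of $\{x:V_i(x)\ge1\text{ for all retained }i\}$. At this point $V_i(x)=1$ on a basis. Lemma A.4(a) therefore gives $1\le V_j(x)\le1/\gamma$ for every retained feature. Divide these features into at most $\log_2(2/\gamma)$ classes according to $V_j(x)\in[2^l,2^{l+1})$.

If $\phi_j=\sum_iz_i\phi_i$ is a basis expansion within one class, then
$$0<V_j(x)\le2^{l+1}\sum_iz_i^+-2^l\sum_iz_i^-.$$
Hence $\|z\|_1\le3\sum_iz_i^+\le3/\gamma$. By Lemma A.5, each class has at most $3d/\gamma$ members. The bound follows.

**Part (a), example.** Put $k=\lfloor1/\gamma\rfloor\ge2$. In each of $d/2$ orthogonal planes, take $2k$ equally spaced unit vectors. This gives $dk$ rays.

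Let $Z$ be the product of centered regular $2k$-gons of circumradius one, with sides parallel to these features. Then $|V_j|\le1$ on $Z$. Each side has half-length $\sin(\pi/2k)\ge1/k\ge\gamma$. For $|y|\le\gamma$, projection onto $\{V_i=y\}$ maps the relevant polygon into the rectangle spanned by its two sides parallel to $\phi_i$. Lemma A.2(b) applies with $h=\gamma$.

**Part (b).** Keep one feature on each ray and apply Lemma A.4(c). The set $\{\pm e_1,\dots,\pm e_d\}$ attains the bound, by Theorem 3.2.

**Part (c).** The features lie in an affine hyperplane that misses the origin. They are therefore pairwise non-parallel, and the coefficients in every basis expansion sum to one. So $\|z\|_1=2\sum_iz_i^+-1\le2/\gamma-1$, and Lemma A.5 gives the first claim.

If $n>d$, take a circuit $v$. It has at least three nonzero entries, and they sum to zero. After changing its sign if necessary, at least two are positive. The smallest positive entry is then at most $\frac12\sum_iv_i^-$. Solving for the corresponding feature gives $\sum_iz_i^+\ge2$. Hence $\gamma\le1/2$.

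For sharpness, take $\mathcal F=\{e_1,e_2,(e_1+e_2)/2\}$ and
$$W(x)=\max(|x_1|,|x_2|,|x_1-x_2|).$$
Up to symmetry there are two cones to check. On $0\le x_2\le x_1$, we have $W=x_1$, the largest value is $V_1$, and $V_3\ge V_1/2$. On $x_1\ge0\ge x_2$, we have $W=x_1-x_2$, this functional vanishes on $\phi_3$, and $V_1,V_2$ are the extreme values. Lemma A.2(a) gives stability at $\gamma=1/2$, although $n>d$.

**Part (d).** The dependencies of the $d+2$ vectors form a plane. Each nonzero dependency has at most one zero entry, and those with a zero entry are circuits. Rotate a circuit $v$ to $-v$ within this plane. The sum of the signs of its entries changes by at most two between successive circuits. Some circuit therefore has $p+q=d+1$ and $|p-q|\le1$. Then $pq>d^2/4$, and Lemma A.4(b) gives $\gamma<2/d$. ∎

### B.4 Proof of Theorem 3.4

The Gram matrix is strictly diagonally dominant, so the features are independent and $V=Kw$. For $i\ne j$,
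$$V_i-V_j=(1-K_{ij})(w_i-w_j)+\sum_{k\ne i,j}(K_{ik}-K_{jk})w_k. \tag{10}$$

**Upper bound.** Take $W=\max_i|w_i|$. On the cone where $W=w_i$, we have $V_i\ge\frac9{10}W$. By (10),
$$V_j\le V_i+\omega W\le(1+\tfrac{10}9\omega)V_i.$$
Lemma A.2(a) gives $\gamma_c\ge(1+\frac{10}9\omega)^{-1}\ge1-\frac{10}9\omega$.

**Lower bound.** Set $\gamma=\gamma_c$ and $h=1-\gamma$. Since $\omega\le1/5$, the upper bound gives $\gamma\ge7/9$. Suppose $\omega$ is attained by the pair $(1,2)$, and put $F_k=K_{1k}-K_{2k}$ for $k\ge3$. Consider the two points with value vectors
$$V=\big(1,\ \gamma,\ (\gamma\mathbf 1\{F_k>0\})_{k\ge3}\big),\qquad V'=\big(\gamma,\ 1,\ (\gamma\mathbf 1\{F_k\le0\})_{k\ge3}\big).$$
Their coordinate vectors satisfy $\|w-V\|_\infty\le1/9$ and $\|w'-V'\|_\infty\le1/9$. In particular, $w_1\in[8/9,10/9]$ and $w_1'\in[2/3,10/9]$.

Lemma A.3(b) gives $a_2w_2\le a_1w_1$ and $a_1w_1'\le a_2w_2'$. Hence
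$$\frac{w_1-w_2}{w_1}\ge\frac{w_1'-w_2'}{w_1'}.$$
Substituting (10), with $V_1-V_2=h$ and $V_1'-V_2'=-h$, yields
$$h\Big(\frac1{w_1}+\frac1{w_1'}\Big)\ge\sum_{k\ge3}F_k\Big(\frac{w_k}{w_1}-\frac{w_k'}{w_1'}\Big).$$
If $F_k>0$, the first ratio in the $k$th summand is at least $3/5$ and the second is at most $1/6$. If $F_k\le0$, their roles are reversed. The right side is thus at least $13\omega/30$, while the left side is at most $21h/8$. Therefore $h\ge\omega/7$. ∎
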